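\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\mul}{\mu_{\rm lin}}

\title{\Large Optimal Flexible Adjustment for Static Panel Data with Shift-Share Instruments: Exact Minimax Power under Gaussian Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

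\begin{document}
\maketitle

\begin{abstract}
Flexible adjustment for covariates can make a shift-share instrument weak. This paper determines how much of that loss is unavoidable in a linear panel model with a constant effect, when the shocks are Gaussian with known covariance and independent of the unobservables. The unobservables are otherwise arbitrary. Their size is measured by any seminorm, which can encode fixed effects and a smoothness or sparsity class. Let $\lambda$ be the principal Dirichlet eigenvalue of the set of shock vectors that generate an instrument of seminorm at most one. As an effective number of shocks diverges, the minimax power over all tests is that of a classical Anderson-Rubin test with $4\lambda$ in place of the sample size, uniformly over exposure matrices and seminorms. A single Anderson-Rubin statistic attains this bound at every instrument strength and is exactly chi-squared under the null, without cross-fitting or rate conditions. Adjustments that are linear in the outcome have the optimal signal-to-noise ratio for ellipsoids, but can lose a polynomial factor for Lasso classes.

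\medskip
\noindent\textbf{Keywords:} Anderson-Rubin test, Dirichlet eigenvalue, machine learning, minimax power, panel data, shift-share instrument, weak identification.\\
\textbf{JEL codes:} C12, C14, C23, C26.
\end{abstract}

\section{Introduction}

Regional panels often draw their identifying variation from shift-share instruments. Units differ in their exposure to a common set of shocks, and the researcher removes fixed effects and adjusts for covariates before asking what the shocks did. Machine learning has made this adjustment far more flexible, but the measured strength of the instrument now depends on the learner. Baiardi, Clarke, Naghi and Polselli (2026) develop double machine learning (DML) and weak-instrument diagnostics for such panels, and their reanalysis of three migration studies shows the difficulty. In one specification the first-stage $F$-statistic rises from 18 under two-stage least squares to between 38 and 49 under DML. In another it falls from 40 to between 2 and 6. How much strength does a design have once a given class of confounders is allowed for, and which adjustment recovers it?

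This paper answers both questions when exogeneity comes from the shocks. We assume a linear model with a constant effect and an instrument $Z=SG$. Here $S$ is a known exposure matrix and $G$ is a standard Gaussian vector independent of the unobservables. This differs from the sampling model of Baiardi et al., in which units are independent and the conditional mean of the instrument must be learnt. Under shock exogeneity any adjustment of the null-restricted outcome gives a valid test, so the problem is one of power.

Let a seminorm $\|\cdot\|$ describe the confounding that the researcher finds plausible, and let $C=\{g:\|Sg\|\le1\}$. These are the shock vectors whose effect could pass for confounding. Put $\mu=2\sqrt{\lambda}$, where $\lambda$ is the principal Dirichlet eigenvalue of $C$, and let $\nu$ be $\mu$ times the inradius of $C$. The number $\nu$ acts as an effective number of shocks. We prove two results, with errors that vanish as $\nu\to\infty$ uniformly over all exposure matrices and seminorms.

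First, consider alternatives with reduced-form coefficient $\pm\kappa$ and residuals of seminorm at most $\sigma$. No test has worst-case power above that of a one-instrument Anderson-Rubin (AR) test with noncentrality $\kappa^2\mu^2/\sigma^2$ (Theorem~\ref{thm:env}). Second, one AR statistic attains this power for every $\kappa$ and every residual vector, without knowing $\sigma$. It is exactly $\chi^2_1$ under the null whatever the confounding is (Theorem~\ref{thm:att}). Thus $\mu^2$ takes the place of the sample size in the concentration parameter, with the exact constant. The optimal learner and the least favourable prior come from the same object, the ground state of a Schr\"odinger operator.

The formula separates the cost of confounding from the cost of a method. For ellipsoids, linear adjustment loses nothing asymptotically. For bounded residuals it can lose a factor $\pi^2$ in squared signal-to-noise ratio, and for Lasso classes it can lose a polynomial factor. In our Lasso design the controls span the shares, so the population residual of the instrument is zero. Even so, an explicit learner retains the strength that the design would have without the covariate confounding.

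The power guarantees need Gaussian shocks and large $\nu$. Without Gaussian shocks we prove only an impossibility bound with the same rate (Proposition~\ref{prop:any}). We give no efficient algorithm for the ground state of a general class.

The paper relates to several literatures. The first treats shift-share designs with random shocks (Ad\~ao et al., 2019; Borusyak et al., 2022; Borusyak and Hull, 2023), as opposed to exogenous shares (Goldsmith-Pinkham et al., 2020). The closest work there is on optimal instruments. Borusyak and Hull (2025) optimize the instrument given the second moments of the residuals. Borusyak, Hull and Munro (2026) choose the design and the instrument to minimize a worst-case approximate variance. Both allow non-Gaussian shocks, and both optimize over IV estimators, which are linear in the outcome. We optimize over all tests and treat every symmetric convex class. Datta and Stein (2025) characterize consistent estimability in a related problem with Gaussian random fields.

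Second, the exact size of covariate-adjusted randomization tests is due to Rosenbaum (2002) and, with weak instruments, Imbens and Rosenbaum (2005). Katsevich and Ramdas (2022) find the most powerful conditional randomization test against a point alternative. They also express local power through a learner's prediction error when observations are independent. We are not aware of an earlier exact minimax bound for these tests over general convex classes. With a fixed design and Gaussian errors, affine procedures are nearly optimal over convex classes (Donoho, 1994; Armstrong and Koles\'ar, 2018). That conclusion fails here, where the randomness is in the instrument.

Finally, minimal Fisher information governs robust location estimation (Huber, 1964). Dirichlet eigenvalues govern second-order minimax risk (Levit, 1980; Bickel, 1981), and Sudijono et al.\ (2026) use related ideas for randomized experiments. In our problem the eigenvalue determines first-order power. The proofs also use the log-concavity methods of Brascamp and Lieb (1976) and the second-order Stein formula of Bellec and Zhang (2021).

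Section~\ref{sec:frame} sets out the framework. Section~\ref{sec:inf} gives the power envelope, the optimal statistic and the weak-instrument diagnostics. Section~\ref{sec:app} applies them to three classes, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Econometric Framework}\label{sec:frame}

\subsection{Notation}

There are $N$ units, $T$ periods and $n=NT$ observations. The vectors $Y,D\in\R^n$ stack the outcome and the treatment, and $X$ collects the covariates. The observed vector $G\in\R^K$ stacks the shocks over origins and periods, and $S$ is the $n\times K$ exposure matrix. We write $|\cdot|$ for the Euclidean norm, $\Delta$ for the Laplacian and $d_A$ for the distance to a set $A$. For $\alpha\in(0,1)$, let $z_\alpha$ be the two-sided normal critical value and define
\[
\beta_\alpha(a)=\Pr(|\xi+a|>z_\alpha),\qquad \xi\sim N(0,1),\qquad\beta_\alpha(\infty)=1 .
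\]
This is the power of a one-instrument AR test with noncentrality $a^2$.

\subsection{Model and Assumptions}

\begin{assumption}[Static linear model]\label{a1}
$Y=\theta_0D+\varepsilon$ and $D=\pi_0SG+\eta$, where $S$ is known.
\end{assumption}

\begin{assumption}[Exogenous Gaussian shocks]\label{a2}
$G\sim N(0,I_K)$ is independent of $(\varepsilon,\eta,S,X)$.
\end{assumption}

We condition on $(\varepsilon,\eta,S,X)$ and treat them as fixed. The partially linear panel model is the case $\varepsilon_{it}=f(X_{it})+\alpha_i+U_{it}$, with a similar expression for $\eta_{it}$. No independence across units or periods is assumed, and $\varepsilon$ and $\eta$ may be related in any way.

\begin{remark}
A known covariance matrix of the shocks can be absorbed into $S$. Suppose instead that their mean is an unknown element of a known subspace, for instance origin and period effects, and let $P$ project onto that subspace. Condition on $PG$, replace $S$ by $S(I-P)$, and absorb $\pi_0SPG$ into $\eta$.
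\end{remark}

For a hypothesized value $\theta$, the null-restricted outcome is
\begin{equation}\label{eq:y}
y=Y-\theta D=\kappa SG+w,\qquad \kappa=\pi_0(\theta_0-\theta),\qquad w=\varepsilon+(\theta_0-\theta)\eta .
\end{equation}
A test is any measurable, possibly randomized, function of $(Y,D,G)$. It may depend on $S$ and $X$.

\subsection{Fixed Effects and Instrument Strength}

The researcher chooses a seminorm $\|\cdot\|$ on $\R^n$ such that $\|Sg\|>0$ for some $g$. The leading example has unit ball
\[
\mathcal A+\cF+\{e:|e|\le\sqrt n\}.
\]
Here $\mathcal A$ is the linear space of unit and period effects. The set $\cF$ is a compact, convex, symmetric set of vectors $(f(X_{it}))_{i,t}$, such as a H\"older, Sobolev or $\ell_1$ ball. The last set holds the idiosyncratic errors. Fixed effects have seminorm zero.

\begin{definition}[Strength and effective number of shocks]
Let $\cE$ be the orthogonal complement of $\{g:\|Sg\|=0\}$ in $\R^K$. Let $C=\{g\in\cE:\|Sg\|\le1\}$, a symmetric convex body in $\cE$, and let $r$ be its inradius. Define
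\[
\lambda=\inf\Big\{\int|\nabla\phi|^2:\ \phi\in C_c^\infty(\operatorname{int}C),\ \int\phi^2=1\Big\},\qquad \mu=2\sqrt\lambda,\qquad \nu=r\mu .
\]
\end{definition}

\begin{remark}
The number $\mu^2$ is the infimum of the trace of the Fisher information over densities $\phi^2$ on $C$. The number $\nu$ does not change when $S$ or the seminorm is rescaled. It is at least $\pi$, because $C$ lies in a slab of width $2r$. If $S=I_n$ and $\|w\|=|w|/\sqrt n$, then $\mu^2\sim n$ and $\nu\sim n$.
\end{remark}

\section{Optimal Inference under Weak Identification}\label{sec:inf}

Throughout, $\omega_\alpha$ is a function that depends only on $\alpha$ and satisfies $\omega_\alpha(\nu)\to0$ as $\nu\to\infty$. It does not depend on $n$, $K$, $S$, the seminorm or any parameter value.

\subsection{The Power Envelope}

\begin{theorem}[Power envelope]\label{thm:env}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Fix $\theta$, $\pi_0\ne0$, $\eta$, $\sigma>0$ and $\bar\kappa>0$. Suppose that a test rejects with probability at most $\alpha$ whenever $\theta_0=\theta$ and $\|\varepsilon\|\le\sigma$. Then
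\[
\inf_{|\kappa|=\bar\kappa,\ \|w\|\le\sigma}\Pr(\text{reject})\ \le\ \beta_\alpha\Big(\frac{\bar\kappa\mu}{\sigma}\Big)+\omega_\alpha(\nu).
\]
\end{theorem}

\begin{remark}
The test may know the first stage and the bound $\sigma$, and it need only be valid within the class. The bound therefore covers every learner and every way of splitting the sample, provided that the resulting test is valid under Assumption~\ref{a2}.
\end{remark}

A cruder bound needs neither Gaussian shocks nor large $\nu$.

\begin{proposition}[Arbitrary shocks]\label{prop:any}
In Theorem~\ref{thm:env}, let $G$ have any law with $\E GG'\preceq I_K$. Then the infimum is at most $\alpha+\bar\kappa\mu/(2\sigma)$.
\end{proposition}

\subsection{The Ground-State AR Statistic}

Put $L=\nu^{3/2}/r^2$. For a nonempty compact convex set $A\subset\cE$, consider the operator
\[
H_A=-\Delta+L^2d_A^2\qquad\text{on }L^2(\cE).
\]
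Let $\ell(A)$ be its lowest eigenvalue and $u_A>0$ the corresponding eigenfunction, with $\int u_A^2=1$. Put $v_A=-\log u_A$. For $y\in\R^n$ define
\[
A(y)=\{g\in\cE:\|y+Sg\|\le1\}.
\]

\begin{definition}[Ground-state AR statistic]
Draw $U$ uniformly on $[0,1]$, independently of the data, and put $\delta=1/\log\nu$. Let $\hat\sigma(y)$ be the smallest point of the grid $\{e^{\delta(j+U)}:j\in\mathbb Z\}$ that is at least $\|y\|$. Define
\[
\Psi(y)=\nabla v_{A(y/\hat\sigma(y))}(0),\qquad
\AR(\theta)=\frac{\{G'\Psi(Y-\theta D)\}^2}{|\Psi(Y-\theta D)|^2}.
\]
If $\|y\|=0$ or the gradient vanishes, let $\Psi(y)$ be a fixed unit vector.
\end{definition}

\begin{remark}
The vector $\Psi$ is a residual. By Lemma~\ref{lem:gs}, the gradient splits $y$ as $\hat w+S(\hat\sigma\Psi/L)$ with $\|\hat w\|\le\hat\sigma$. The learner thus writes the outcome as plausible confounding plus a combination of the shares. The statistic correlates that combination with the actual shocks. The instrument is not residualized. Adding fixed effects to $y$ leaves $\Psi$ unchanged.
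\end{remark}

\begin{theorem}[Exact size and optimal power]\label{thm:att}
Let Assumptions~\ref{a1} and~\ref{a2} hold.
\begin{enumerate}
\item[(a)] $\AR(\theta_0)\sim\chi_1^2$ exactly, for all $\pi_0$, $\varepsilon$ and $\eta$.
\item[(b)] For all $\kappa\neq0$ and all $w\in\R^n$ in \eqref{eq:y},
\[
\Pr\{\AR(\theta)>z_\alpha^2\}\ \ge\ \beta_\alpha\Big(\frac{|\kappa|\mu}{\|w\|}\Big)-\omega_\alpha(\nu).
\]
\end{enumerate}
Hence, in the setting of Theorem~\ref{thm:env}, the minimax power is within $\omega_\alpha(\nu)$ of $\beta_\alpha(\bar\kappa\mu/\sigma)$.
\end{theorem}

\begin{remark}
Take $\hat\sigma=1$. Stein's identity suggests that the statistic has mean shift $\kappa\Delta v_A/|\nabla v_A|$. On $A$, the eigenvalue equation gives
\[
\Delta v_A=\ell(A)+|\nabla v_A|^2\ge2\sqrt{\ell(A)}\,|\nabla v_A| .
\]
The inequality holds at every point, which is why no model for the residuals is needed. It is an equality where $|\nabla v_A|^2=\ell(A)$, and for $A=C$ the prior $u_C^2$ concentrates there.
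\end{remark}

\begin{remark}
Part (a) uses neither the first-stage equation nor any bound on $\|\varepsilon\|$. If the shocks are only independent and symmetric, comparing $|G'\Psi|$ with its distribution under random sign changes of $G$ still gives a valid test. We do not claim that this version is optimal.
\end{remark}

\subsection{First-stage $F$-statistic and Confidence Sets}

Define $F=\{G'\Psi(D)\}^2/|\Psi(D)|^2$ and $CS=\{\theta:\AR(\theta)\le z_\alpha^2\}$.

\begin{corollary}\label{cor}
Let Assumptions~\ref{a1} and~\ref{a2} hold.
\begin{enumerate}
\item[(a)] $CS$ covers $\theta_0$ with probability exactly $1-\alpha$. If $\pi_0\neq0$, it excludes each $\theta\ne\theta_0$ with probability at least
\[
\beta_\alpha\Big(\frac{\mu\,|\pi_0|\,|\theta_0-\theta|}{\|\varepsilon+(\theta_0-\theta)\eta\|}\Big)-\omega_\alpha(\nu).
\]
\item[(b)] If $\pi_0=0$, then $F\sim\chi^2_1$ exactly. Otherwise $\Pr(F>z_\alpha^2)\ge\beta_\alpha(|\pi_0|\mu/\|\eta\|)-\omega_\alpha(\nu)$.
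\item[(c)] Fix $\theta_0$ and $\varepsilon$. A test of $\pi_0=0$ with level $\alpha$ over $\|\eta\|\le\sigma$ has worst-case power at most $\beta_\alpha(\bar\pi\mu/\sigma)+\omega_\alpha(\nu)$ over $|\pi_0|=\bar\pi$ and $\|\eta\|\le\sigma$.
\end{enumerate}
\end{corollary}

The concentration parameter that survives optimal adjustment is therefore $\pi_0^2\mu^2/\|\eta\|^2$. Misspecifying the class can lower the power of $F$, but it cannot make an irrelevant instrument look strong.

\section{Applications: Three Classes of Confounders}\label{sec:app}

In this section the data are taken to be differenced already. As a benchmark, consider moments $\zeta(G)'y$, where $\zeta(G)\in\R^n$ is any square-integrable instrument with mean zero. The instrument may be nonlinear in the shocks and the covariates, and it may incorporate any linear adjustment of $y$. The best worst-case signal-to-noise ratio of such moments is
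\[
\mul=\sup_\zeta\frac{\E[\zeta(G)'SG]}{\sup_{\|w\|\le1}\{\E(\zeta(G)'w)^2\}^{1/2}} .
\]
When $\pi_0=1$, $\mul^{-2}$ is the usual approximate variance of the best IV estimator, in the worst case over the unit ball. It is a variance criterion and not a bound on power.

\begin{proposition}[Ellipsoids and bounded residuals]\label{prop:ex}
Always $\mul\le\mu$. Moreover:
\begin{enumerate}
\item[(a)] Let $\|w\|=|\Pi w|$ for a matrix $\Pi$, and put $\Omega=(S'\Pi'\Pi S)^{1/2}$. If $\tr\Omega/\|\Omega\|_{\rm op}\to\infty$, then $\nu\to\infty$ and $\mul\sim\mu\sim\tr\Omega$.
\item[(b)] Let $\|w\|=\max_i|w_i|$, and let the columns of $S$ be the indicators of a partition into $K$ nonempty groups. Then $\mu=\nu=\pi\sqrt K$, while $\mul=\sqrt K$.
\end{enumerate}
\end{proposition}

The third class is the one that machine learning is designed for. Let $S'S=(n/K)I_K$ and $S^+=(K/n)S'$. Let the unit ball be $\cF+\{|e|\le\sqrt n\}$, with $\cF$ compact, convex and symmetric. Write $\bar\cF=S^+\cF$, let $\operatorname{proj}$ be the Euclidean projection onto $\bar\cF$, and let $\Xi\sim N(0,I_K)$. Define
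\[
\gamma=K^{-1}\E\max_{f\in\bar\cF}\Xi'f,\qquad \psi(x)=x-\E\operatorname{proj}(x+\sqrt\gamma\,\Xi).
\]
Thus $\psi$ is the residual from a constrained least squares fit averaged over added noise.

\begin{proposition}[Learnable classes]\label{prop:ml}
In this setting, under Assumptions~\ref{a1} and~\ref{a2}, let $K\to\infty$ and $\gamma\to0$.
\begin{enumerate}
\item[(a)] $\nu\to\infty$ and $\mu\sim\sqrt K$, as when $\cF=\{0\}$.
\item[(b)] The AR test with $\psi(S^+y)$ in place of $\Psi(y)$ has exact size. Its power is at least $\beta_\alpha(|\kappa|\sqrt K)-o(1)$, uniformly over $\kappa$ and $\|w\|\le1$.
\item[(c)] Let $\cF=\{\sum_{j\le p}b_jh_j:\sum_j|b_j|\le R\}$ for a dictionary with $|h_j|\le\sqrt n$. Then $\gamma\le R\sqrt{2\log(2p)/K}$. If the dictionary includes the columns of $\sqrt K\,S$, then $\mul\le\sqrt K/R$.
\end{enumerate}
\end{proposition}

In part (c), take $p$ polynomial in $K$ and $R=K^{1/2-a}$ with $0<a<1/2$, and include the shares in the dictionary. Given the shocks, the instrument is then a linear combination of the controls, so its population residual is zero. The best linear adjustment has strength at most $K^a$. The noise-averaged Lasso in part (b) has strength $K^{1/2}$, which no test improves upon.

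\section{Conclusion}\label{sec:conc}

With exogenous Gaussian shocks and a large effective number of them, the strength of a shift-share instrument after optimal adjustment is determined by one eigenvalue. An AR statistic with exact size attains it. A weak first stage after partialling out the instrument therefore need not mean that the design is weak, provided that the shocks are credibly exogenous.

Three questions remain open. The first is whether the same constant holds for independent non-Gaussian shocks. The second is the exact minimax power when $\nu$ is small, where our approximation is uninformative. The third is how to compute the ground state, or an equally good learner, for general classes.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Ad\~ao, R., Koles\'ar, M. and Morales, E. (2019). Shift-share designs: Theory and inference. \emph{Quarterly Journal of Economics}, 134.

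Armstrong, T. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica}, 86.

Baiardi, A., Clarke, P., Naghi, A. and Polselli, A. (2026). Double machine learning for static panel data with instrumental variables: New method and applications. arXiv:2603.20464.

Bellec, P. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics}, 49.

Bickel, P. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Annals of Statistics}, 9.

Borusyak, K. and Hull, P. (2023). Nonrandom exposure to exogenous shocks. \emph{Econometrica}, 91.

Borusyak, K. and Hull, P. (2025). Optimal formula instruments. NBER working paper.

Borusyak, K., Hull, P. and Jaravel, X. (2022). Quasi-experimental shift-share research designs. \emph{Review of Economic Studies}, 89.

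Borusyak, K., Hull, P. and Munro, E. (2026). Robust signal maximization in spillover experiments. arXiv:2607.18601.

Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22.

Datta, A. and Stein, M. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Donoho, D. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22.

Goldsmith-Pinkham, P., Sorkin, I. and Swift, H. (2020). Bartik instruments: What, when, why, and how. \emph{American Economic Review}, 110.

Huber, P. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35.

Imbens, G. and Rosenbaum, P. (2005). Robust, accurate confidence intervals with a weak instrument: Quarter of birth and education. \emph{Journal of the Royal Statistical Society A}, 168.

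Katsevich, E. and Ramdas, A. (2022). On the power of conditional independence testing under model-X. \emph{Electronic Journal of Statistics}, 16.

Levit, B. (1980). On asymptotic minimax estimates of the second order. \emph{Theory of Probability and Its Applications}, 25.

Reed, M. and Simon, B. (1972--1978). \emph{Methods of Modern Mathematical Physics}, vols.\ I--IV. Academic Press.

Rosenbaum, P. (2002). Covariance adjustment in randomized experiments and observational studies. \emph{Statistical Science}, 17.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.
\par}

\appendix
\section{Proofs}

\subsection{Preliminaries}

Replacing $(S,\kappa)$ by $(rS,\kappa/r)$ does not change $y$, $\kappa\mu$, $\nu$ or the direction of $\Psi$. Except in Section~\ref{sec:exproofs} we therefore assume $r=1$, so that
\[
\mu=\nu,\qquad\lambda=\nu^2/4,\qquad L=\nu^{3/2},\qquad \|Sg\|\le|g| .
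\]
To prove the theorems it suffices to show that the error is $o(1)$ along every sequence of problems with $\nu\to\infty$. One then defines $\omega_\alpha(\nu)$ as the supremum of the errors over problems whose effective number of shocks is at least $\nu$. We may pass to subsequences. In the lemmas, $G$ is standard Gaussian on $\cE$.

We use the following standard facts.
\begin{enumerate}
\item[(i)] \emph{Pr\'ekopa--Leindler.} If nonnegative functions satisfy $f_0((x+x')/2)\ge\{f_1(x)f_2(x')\}^{1/2}$ for all $x,x'$, then $\int f_0\ge(\int f_1\int f_2)^{1/2}$. Convolution preserves log-concavity.
\item[(ii)] \emph{Gaussian inequalities.} $\Var f(G)\le\E|\nabla f(G)|^2$. For a Lipschitz vector field $f$, we have $\E\,G'f(G)=\E\dv f(G)$ and (Bellec and Zhang, 2021, Theorem 2.1)
\[
\E\{G'f(G)-\dv f(G)\}^2=\E|f(G)|^2+\E\tr\{(\nabla f(G))^2\}.
\]
\item[(iii)] \emph{Ground states.} $H_A$ has discrete spectrum, and its lowest eigenvalue is simple with a strictly positive eigenfunction (Reed and Simon, Theorems XIII.47 and XIII.67). The eigenfunction is $C^2$ because the potential is locally Lipschitz. Let $P_\tau$ be convolution with $N(0,\tau I)$. Trotter's formula states that $(P_\tau e^{-\tau L^2d_A^2/2})^m\to e^{-tH_A/2}$ strongly as $m\to\infty$ with $\tau=t/m$.
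\end{enumerate}

In the next lemma, convexity of $v$ and part (c) are cases of Brascamp and Lieb (1976, Section 6). The property that we need in addition is $\Delta v\ge\ell(A)$ on the whole space.

\begin{lemma}\label{lem:gs}
Let $A\subset\cE$ be nonempty, compact and convex, and let $v=v_A$.
\begin{enumerate}
\item[(a)] $0\preceq\nabla^2v\preceq LI$, and $x-\nabla v(x)/L\in A$ for every $x$.
\item[(b)] $\Delta v=\ell(A)+|\nabla v|^2-L^2d_A^2$ and $L^2d_A^2\le|\nabla v|^2$. In particular $\Delta v\ge\ell(A)$.
\item[(c)] $\ell(A(y))\ge\ell(C)$ whenever $A(y)$ is nonempty.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $a>0$, let $\mathcal K_a$ be the set of convex functions $f:\cE\to\R$ such that $q=|x|^2/2-f/a$ is convex with all subgradients in $A$. Since
\[
|x|^2/2-d_A^2(x)/2=\max_{c\in A}(c'x-|c|^2/2),
\]
we have $ad_A^2/2\in\mathcal K_a$. Convexity of $A$ gives $\mathcal K_a+\mathcal K_b\subset\mathcal K_{a+b}$.

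Let $f\in\mathcal K_a$ and put $a'=a/(1+a\tau)$. Completing the square gives
\[
P_\tau e^{-f}(x)=\text{const}\cdot e^{-a'|x|^2/2}\ \E\exp\Big\{a\,q\Big(\frac{x}{1+a\tau}+\sqrt{\frac{\tau}{1+a\tau}}\,G\Big)\Big\}.
\]
The logarithm of the expectation, divided by $a'$, is convex in $x$. Its gradient is a weighted average of gradients of $q$, so it lies in $A$. Also $-\log P_\tau e^{-f}$ is convex by (i). Hence $-\log P_\tau e^{-f}\in\mathcal K_{a'}$.

Start from $f_0=L|x-c|^2/2\in\mathcal K_L$, with $c\in A$. Each Trotter step maps the parameter $a$ to
\[
\frac{a+\tau L^2}{1+\tau(a+\tau L^2)} .
\]
This map is increasing, and its positive fixed point $a_\tau<L$ solves $a^2+\tau L^2a=L^2$. All iterates therefore lie in $[a_\tau,L]$, and $a_\tau\to L$ as $\tau\to0$.

After normalization, $e^{-tH_A/2}e^{-f_0}$ converges to $u_A$ in $L^2$ as $t\to\infty$. A diagonal sequence of normalized Trotter iterates, with $\tau\to0$, thus converges to $u_A>0$ almost everywhere. The negative logarithms are convex, so they converge locally uniformly. The defining properties pass to the limit, and $v\in\mathcal K_L$. This is (a). The same limits show that $y\mapsto\nabla v_{A(y)}(0)$ is measurable on $\{\|y\|\le1\}$.

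(b) The identity is the equation $H_Ae^{-v}=\ell(A)e^{-v}$. By (a), $d_A(x)\le|\nabla v(x)|/L$.

(c) Let $A=A(y)$. The triangle inequality gives $(A-A)/2\subset C$. Hence
\[
d_C^2\big((x+x')/2\big)\le\{d_A^2(x)+d_{-A}^2(x')\}/2 .
\]
Put $f=e^{-|x|^2/2}$. Apply (i) to the Trotter approximations of $\langle f,e^{-tH/2}f\rangle$ for $H=H_C,H_A,H_{-A}$, which are integrals over $\cE^{m+1}$. The last two are equal by reflection. In the limit,
\[
\langle f,e^{-tH_C/2}f\rangle\ge\langle f,e^{-tH_A/2}f\rangle .
\]
Take logarithms, divide by $t$ and let $t\to\infty$ to get $\ell(C)\le\ell(A)$.
\end{proof}

\begin{lemma}\label{lem:geo}
Let $x$ have density $u_C^2$. Put $J=\E|\nabla v_C(x)|^2$ and $W=L^2d_C^2$.
\begin{enumerate}
\item[(a)] As $\nu\to\infty$, $J\sim\ell(C)\sim\lambda$, $\E W(x)=o(\lambda)$ and $\Pr\{d_C(x)>\nu^{-1/4}\}\to0$.
\item[(b)] $M:=\E\|SG\|\le\sqrt{2\nu}$.
\end{enumerate}
\end{lemma}

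\begin{proof}
(a) The variational principle gives $J+\E W(x)=\ell(C)\le\lambda$. Hence $\E d_C^2(x)\le1/(4\nu)$, which proves the last claim.

Put $t=\nu^{-1/4}$ and $\chi=(1-d_C/t)_+$. Since $r=1$, the function $\chi u_C$ vanishes outside $(1+t)C$. Moreover,
\[
\int\chi^2u_C^2\ge1-2\E d_C(x)/t\ge1-t,\qquad \Big(\int|\nabla(\chi u_C)|^2\Big)^{1/2}\le\sqrt J+1/t .
\]
Therefore $\sqrt\lambda/(1+t)\le(\sqrt J+1/t)/\sqrt{1-t}$. Since $1/t=o(\sqrt\lambda)$, this gives $J\ge(1-o(1))\lambda$, and the other claims follow.

(b) Take $\phi$ as in the definition of $\lambda$, and let $x_1$ have density $\phi^2$, independently of $G$. Let $f$ be a smooth 1-Lipschitz function with bounded Hessian. Integrating by parts first in $G$ and then in $x_1$,
\[
\frac{d}{ds}\E f(x_1+sG)=s\,\E\Delta f(x_1+sG)=-2s\,\E\int\phi(a)\,\nabla\phi(a)'\nabla f(a+sG)\,da\le2s\Big(\int|\nabla\phi|^2\Big)^{1/2}.
\]
Apply this to mollifications of $g\mapsto\|Sg\|$. By symmetry of $G$ and convexity,
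\[
sM\le\E\|S(x_1+sG)\|\le1+s^2\Big(\int|\nabla\phi|^2\Big)^{1/2}.
\]
Optimizing over $\phi$ and $s$ gives $M\le2\lambda^{1/4}=\sqrt{2\nu}$.
\end{proof}

Now fix $A$, a point $x\in\cE$ and $s>0$. Write $v=v_A$, $\ell=\ell(A)$, $\rho=L/\ell$ and $\psi_s=\nabla v(x+sG)$, and define
\[
B=v(x+sG)-v(x)-sG'\psi_0,\qquad Q=G'(\psi_s-\psi_0),\qquad m=\E\Delta v(x+sG).
\]
The function $v$ is convex with an $L$-Lipschitz gradient. This and Stein's identity give
\begin{equation}\label{eq:1}
|\psi_s-\psi_0|^2\le2LB\le2LsQ,\qquad \E Q=sm .
\end{equation}
The gradient of $B$ in $G$ is $s(\psi_s-\psi_0)$. Lemma~\ref{lem:gs}(b) and the Poincar\'e inequality give
\begin{equation}\label{eq:2}
\E B=\int_0^st\,\E\Delta v(x+tG)\,dt\ge\frac{s^2\ell}{2},\qquad \Var B\le2Ls^2\,\E B\le4\rho(\E B)^2 .
\end{equation}
Finally $\tr\{(\nabla^2v)^2\}\le L\Delta v$, so the second-order Stein formula and \eqref{eq:1} give
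\begin{equation}\label{eq:3}
\E\{Q-s\Delta v(x+sG)\}^2\le3Ls^2m .
\end{equation}

\begin{lemma}\label{lem:exp}
There is an absolute constant $c$ with the following property. If $\rho\le1/c$, there are a nonrandom $b\in[2s\sqrt\ell,\infty]$, a standard normal variable $\xi$ and an event of probability at least $1-c\rho^{1/4}$ on which the following holds. Whenever $x+sG\in A$, we have $\psi_s\ne0$, and $\cT=G'\psi_s/|\psi_s|$ satisfies
\[
\cT\ge\rho^{-1/8}/5\quad\text{if }b=\infty,\qquad |\cT-\xi-b|\le c\rho^{1/8}(1+b)\quad\text{if }b<\infty .
\]
\end{lemma}

\begin{proof}
Put $h=|\psi_0|$ and $\Gamma=\rho^{-1/8}$. Write $G'\psi_0=h\xi$ with $\xi$ standard normal, so that $G'\psi_s=h\xi+Q$. We work on $\{|\xi|\le\Gamma/4\}$, whose complement has probability $O(\rho)$.

\emph{Case 1: $\E B\ge\Gamma sh$.} Set $b=\infty$. By \eqref{eq:2}, $B\ge\E B/2$ with probability at least $1-16\rho$. On this event $Q\ge B/s\ge\max(\Gamma h/2,\ s\ell/4)$. Then \eqref{eq:1} gives $|\psi_s-\psi_0|^2\le8\rho Q^2$. Hence
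\[
G'\psi_s\ge Q/2>0,\qquad |\psi_s|\le Q\big(2/\Gamma+\sqrt{8\rho}\big).
\]
For small $\rho$ this gives $\cT\ge\Gamma/5$.

\emph{Case 2: $\E B<\Gamma sh$.} Then $h>0$, and $s\ell<2\Gamma h$ by \eqref{eq:2}. By \eqref{eq:1},
\[
\E|\psi_s-\psi_0|^2\le2L\Gamma sh\le4\rho^{3/4}h^2 .
\]
For small $\rho$, Lemma~\ref{lem:gs}(b) then gives $m\le\ell+\E|\psi_s|^2\le3(\ell+h^2)$. So the left side of \eqref{eq:3} is at most $9\rho s^2(\ell+h^2)^2$. By Markov's inequality, with probability $1-O(\rho^{1/4})$,
\[
|\psi_s-\psi_0|\le\rho^{1/4}h,\qquad |Q-s\Delta v(x+sG)|\le\rho^{1/4}s(\ell+h^2).
\]
If also $x+sG\in A$, then $\Delta v(x+sG)=\ell+|\psi_s|^2$. In that case $Q=s(\ell+h^2)\{1+O(\rho^{1/4})\}$. Set $b=s(\ell+h^2)/h$, which is at least $2s\sqrt\ell$. We obtain
\[
\cT=\xi+b+O\{\rho^{1/4}(|\xi|+b)\},
\]
and $|\xi|\le\rho^{-1/8}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:env} and Proposition~\ref{prop:any}}

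We may assume that $\bar\kappa\mu/\sigma\to a<\infty$, since otherwise the bound tends to one. Write $v=v_C$, $\ell=\ell(C)$ and $p=u_C^2=e^{-2v}$.

\medskip\noindent\textbf{Step 1: The prior.} Put $\sigma_1=\sigma/(1+\nu^{-1/4})$. Independently of each other and of $G$, draw $x\sim p$ on $\cE$ and $x^\perp\sim N(0,\tau^2I)$ on $\cE^\perp$. Set $w=S(\sigma_1x+x^\perp)$. Then $\|w\|\le\sigma_1\{1+d_C(x)\}$, so $\Pr(\|w\|>\sigma)\to0$ by Lemma~\ref{lem:geo}. Use this prior at $\kappa=0$ and at $\kappa=\pm\bar\kappa$, with $\varepsilon=w-(\theta_0-\theta)\eta$.

The vector $D$ is a fixed function of $G$. The data are therefore a fixed function of
\[
G,\qquad x+(\kappa/\sigma_1)G_\cE,\qquad x^\perp+\kappa G_{\cE^\perp},
\]
where subscripts denote projections. As $\tau\to\infty$, the last shift has a vanishing effect in total variation. Take $\tau$ large enough, write $G$ for $G_\cE$, and put $s=\bar\kappa/\sigma_1$, so that $s\nu\to a$. It remains to consider testing between the laws $\mathbb P_t$ of $(G,x+tG)$ for $t=0$ and $t=\pm s$.

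Let $B(t)=v(x+tG)-v(x)-tG'\nabla v(x)$. Under $\mathbb P_0$, the likelihood ratio $\Lambda_t=p(x-tG)/p(x)$ satisfies
\begin{equation}\label{eq:lr}
\log\Lambda_t=2t\,G'\nabla v(x)-2B(-t).
\end{equation}

\medskip\noindent\textbf{Step 2: The score has nearly constant length.} Let $V=|\nabla v|^2$. By Lemma~\ref{lem:gs}(b),
\[
\dv(p\nabla v)=p(\Delta v-2V)=p(\ell-V-W).
\]
Multiply by $V-\ell$ and integrate by parts. This is legitimate because $p$ has exponential tails and $\nabla v$ grows at most linearly. With all functions evaluated at $x$, we obtain
\[
\E(V-\ell)^2+\E[(V-\ell)W]=2\,\E[\nabla v'\,\nabla^2v\,\nabla v]\le2LJ .
\]
Hence $\E(V-\ell)^2\le2LJ+\ell\,\E W=o(\lambda^2)$ by Lemma~\ref{lem:geo}. Thus $V(x)/\lambda\to1$ in $L^2$.

\medskip\noindent\textbf{Step 3: The remainder is nearly constant.} Consider any sequence $t$ with $0<t\le s$, and put $m_t=\E\Delta v(x+tG)$. Averaging \eqref{eq:1} over $x$ gives
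\[
\E B(t)\le t^2m_t,\qquad \E|\nabla v(x+tG)-\nabla v(x)|^2\le2Lt^2m_t .
\]
By Lemma~\ref{lem:gs}(b), $m_t\le\ell+2J+4Lt^2m_t$. Since $Ls^2\to0$ and $m_t$ is finite, $m_t=O(\lambda)$. It follows from Step 2 that $V(x+tG)/\lambda\to1$ in $L^1$.

The Kullback--Leibler divergence of $\mathbb P_t$ from $\mathbb P_0$ equals $2\E B(t)=O(1)$. Events whose probability vanishes under $\mathbb P_0$ therefore have vanishing probability under $\mathbb P_t$. Since $\E W(x)=o(\lambda)$, we get $W(x+tG)/\lambda\to0$ in probability. The convergence also holds in $L^1$, because $0\le W\le V$.

Consequently $\Delta v(x+tG)/\lambda\to2$ in $L^1$, uniformly over $0<t\le s$. Apply \eqref{eq:2} conditionally on $x$. The first part gives $\E[B(s)\mid x]=s^2\lambda+o_p(1)$. Since $L/\ell\to0$, the second gives $B(s)=s^2\lambda+o_p(1)$. The same holds for $B(-s)$ by symmetry of $G$.

\medskip\noindent\textbf{Step 4: The limit experiment.} Write $G'\nabla v(x)=\sqrt{V(x)}\,\xi$, with $\xi$ standard normal. Since $2s\sqrt\lambda\to a$, equation \eqref{eq:lr} gives
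\[
\log\Lambda_{\pm s}=\pm a\xi-a^2/2+o_p(1).
\]
Both $\Lambda_{\pm s}$ and $e^{\pm a\xi-a^2/2}$ have mean one, and the latter has a fixed law. Their difference therefore tends to zero in $L^1$.

The test $\varphi$ has $\E\varphi\le\alpha+o(1)$ under $\mathbb P_0$. Its average power is $\E[\varphi\cosh(a\xi)]e^{-a^2/2}+o(1)$. By the Neyman--Pearson lemma this is at most $\beta_\alpha(a)+o(1)$. The worst-case power is at most the average power plus $o(1)$. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:any}.} Repeat Step 1 with $\sigma_1=\sigma$ and with $x\sim\phi^2$, where $\phi$ is as in the definition of $\lambda$. Then $\|w\|\le\sigma$ surely. Given $G$, the total variation distance between the laws of $x$ and $x+sG$ is at most
\[
s\int|\phi|\,|G'\nabla\phi|\le s\Big(\int(G'\nabla\phi)^2\Big)^{1/2}.
\]
Its expectation is at most $s(\int|\nabla\phi|^2)^{1/2}$. Let $\tau\to\infty$ and take the infimum over $\phi$. The bound becomes $s\sqrt\lambda=\bar\kappa\mu/(2\sigma)$. \qed

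\subsection{Proof of Theorem~\ref{thm:att} and Corollary~\ref{cor}}

When $\theta=\theta_0$ we have $y=\varepsilon$. Then $\Psi(y)$ is independent of $G$, which proves (a).

For (b), replacing $G$ by $-G$ if necessary, assume that $\kappa>0$. Fix $\sigma>0$ and put $A=A(w/\sigma)$ and $s=\kappa/\sigma$. Then $A(y/\sigma)=A-sG_\cE$. On the event $\{\hat\sigma(y)=\sigma\}$ it follows that
\[
sG_\cE\in A,\qquad \nabla v_{A(y/\sigma)}(0)=\nabla v_A(sG_\cE).
\]
If $A$ is empty, this event is empty. Otherwise Lemma~\ref{lem:exp} applies with $x=0$. By Lemmas~\ref{lem:gs}(c) and~\ref{lem:geo},
\begin{equation}\label{eq:b}
\rho=O(\nu^{-1/2}),\qquad b\ge(1-o(1))\,\kappa\mu/\sigma ,
\end{equation}
uniformly in $w$ and $\sigma$. Where the conclusion of that lemma holds and $\hat\sigma(y)=\sigma$, we have $\AR(\theta)=\cT^2$.

\medskip\noindent\textbf{Case 1: $\kappa M\le\delta^2\|w\|$.} By Markov's inequality, with probability at least $1-\delta^{1/2}$,
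\[
\big|\|y\|-\|w\|\big|\le\kappa\|SG\|\le\delta^{3/2}\|w\| .
\]
With probability $1-O(\delta^{1/2})$ over $U$, the interval $[(1-\delta^{3/2})\|w\|,(1+\delta^{3/2})\|w\|]$ contains no grid point. Condition on such a $U$ and put $\sigma=\hat\sigma(w)\le e^\delta\|w\|$. Then $\hat\sigma(y)=\sigma$ with probability $1-o(1)$.

If $b=\infty$, the test rejects with probability $1-o(1)$. Otherwise it rejects with probability at least
\[
\Pr\{|\xi+b|>z_\alpha+c\rho^{1/8}(1+b)\}-o(1)=\beta_\alpha(b)-o(1),
\]
uniformly in $b$. By \eqref{eq:b}, $b\ge(1-o(1))\kappa\mu/\|w\|$. Since $\beta_\alpha$ is increasing and $\sup_{a\ge0}a\beta_\alpha'(a)<\infty$, the claim follows.

\medskip\noindent\textbf{Case 2: $\kappa M>\delta^2\|w\|$.} We show that the power tends to one. By Markov's inequality, $\|y\|\le2\kappa M/\delta^2$ with probability at least $1-\delta$.

Since $r=1$, there is a unit vector $g_0$ with $\|Sg_0\|=1$. Choose a linear functional $f$ with $|f|\le\|\cdot\|$ and $f(Sg_0)=1$. Then $f(y)$ is Gaussian with variance at least $\kappa^2$, so $\Pr(\|y\|\le\delta\kappa)\le\delta$.

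Thus, with probability at least $1-2\delta$, $\hat\sigma(y)$ lies in $[\delta\kappa,\,6\kappa M/\delta^2]$. Given $U$, this interval contains $O(\log^2\nu)$ grid points, because $M\le\sqrt{2\nu}$. For each such point $\sigma$, \eqref{eq:b} shows that $b$ is at least a constant multiple of $\sqrt\nu/\log^2\nu$. Lemma~\ref{lem:exp} then gives
\[
\Pr\{\hat\sigma(y)=\sigma,\ \AR(\theta)\le z_\alpha^2\mid U\}=O(\nu^{-1/8}).
\]
The sum over the grid points tends to zero. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor}.} Part (a) restates Theorem~\ref{thm:att}. The proofs of both theorems use only that $y=\kappa SG+w$ and that the data are a fixed function of $(G,y)$. Parts (b) and (c) follow by taking $(y,\kappa,w)=(D,\pi_0,\eta)$. \qed

\subsection{Proof of Propositions~\ref{prop:ex} and~\ref{prop:ml}}\label{sec:exproofs}

We use a classical bound of Cheeger type. Let $f$ be a $C^1$ vector field on $\cE$ with $\dv f\ge a$ and $|f|\le b$ on $C$. Then
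\[
a\le\int\phi^2\dv f=-2\int\phi\,\nabla\phi'f\le2b\Big(\int|\nabla\phi|^2\Big)^{1/2}
\]
for every admissible $\phi$. Hence
\begin{equation}\label{eq:ch}
\mu\ge a/b .
\end{equation}

Given an instrument $\zeta$, put $\Theta=\E[G\zeta(G)']$. Then $\E[\zeta(G)'SG]=\tr(\Theta S)$. By Bessel's inequality $\E(\zeta(G)'w)^2\ge|\Theta w|^2$, with equality for $\zeta=\Theta'G$. Therefore
\[
\mul=\sup_\Theta\frac{\tr(\Theta S)}{\sup_{\|w\|\le1}|\Theta w|}.
\]
A finite denominator forces $\Theta S$ to vanish on $\cE^\perp$. Applying \eqref{eq:ch} to the projection of $g\mapsto\Theta Sg$ onto $\cE$ gives $\mul\le\mu$.

\medskip\noindent\textbf{Proposition~\ref{prop:ex}(a).} On $\cE$ the matrix $\Omega$ is invertible, $\|Sg\|=|\Omega g|$ and $r=1/\|\Omega\|_{\rm op}$. Take $\Theta=\Omega^{-1}S'\Pi'\Pi$. Then $\tr(\Theta S)=\tr\Omega$ and $|\Theta w|\le|\Pi w|$, so $\mul\ge\tr\Omega$.

For the upper bound put $k=\tr\Omega/\|\Omega\|_{\rm op}$, and let $u^2$ be the density of $N(0,\Omega^{-1}/\tr\Omega)$. Then $\int|\nabla u|^2=(\tr\Omega)^2/4$. Under this law $|\Omega g|^2$ has mean one and variance at most $2/k$. Put $t=k^{-1/4}$ and $\chi=\{1-(|\Omega g|-1)_+/t\}_+$. The function $\chi u$ vanishes outside $(1+t)C$, $\int\chi^2u^2\to1$, and $|\nabla\chi|\le\|\Omega\|_{\rm op}/t=o(\tr\Omega)$. As in Lemma~\ref{lem:geo}, this gives $\mu\le(1+o(1))\tr\Omega$. Finally $\nu\sim k\to\infty$.

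\medskip\noindent\textbf{Proposition~\ref{prop:ex}(b).} Here $C=[-1,1]^K$, so $\lambda=K\pi^2/4$ and $r=1$. Averaging over $w=Sg$ with $g$ uniform on $\{\pm1\}^K$ shows that
\[
\sup_{\|w\|\le1}|\Theta w|^2\ge\|\Theta S\|_F^2\ge\tr(\Theta S)^2/K .
\]
Equality holds when $\Theta$ takes group means. \qed

\medskip\noindent\textbf{Proposition~\ref{prop:ml}(a).} The projection is the gradient of a convex function and is 1-Lipschitz, so $0\preceq\nabla\psi\preceq I$. If $\gamma=0$, then $\psi(x)=x$. Otherwise Stein's identity gives
\[
\dv\psi(x)=K-\gamma^{-1/2}\,\E[\Xi'\operatorname{proj}(x+\sqrt\gamma\,\Xi)]\ge K(1-\sqrt\gamma).
\]
If $\|w\|\le1$, then $d_{\bar\cF}(S^+w)\le\sqrt K$. By Jensen's inequality,
\[
|\psi(S^+w)|\le\E\,d_{\bar\cF}(S^+w+\sqrt\gamma\,\Xi)\le(1+\sqrt\gamma)\sqrt K .
\]
Every $g\in C$ equals $S^+w$ with $w=Sg$ and $\|w\|\le1$. Thus \eqref{eq:ch} gives $\mu\ge(1-o(1))\sqrt K$.

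Conversely, $C$ contains the Euclidean ball of radius $\sqrt K$. Domain monotonicity and Proposition~\ref{prop:ex}(a) give $\mu\le(1+o(1))\sqrt K$. Also $r\ge\sqrt K$, so $\nu\to\infty$.

\medskip\noindent\textbf{Proposition~\ref{prop:ml}(b).} Exact size follows as before. Let $\kappa>0$, $x=S^+w$ and $h=|\psi(x)|$, so that $S^+y=x+\kappa G$. Write $G'\psi(x)=h\xi$ with $\xi$ standard normal. We have $|\psi(x+\kappa G)-\psi(x)|\le\kappa|G|$. The second-order Stein formula gives
\[
G'\{\psi(x+\kappa G)-\psi(x)\}=\kappa\dv\psi(x+\kappa G)+O_p(\kappa\sqrt K)=\kappa K\{1+o_p(1)\}.
\]
The signed statistic is therefore
\[
\frac{h\xi+\kappa K\{1+o_p(1)\}}{h+O_p(\kappa\sqrt K)} .
\]
Put $b=\kappa K/h$, which is at least $\kappa\sqrt K/(1+\sqrt\gamma)$. Along subsequences on which $b$ is bounded, the statistic is $\xi+b+o_p(1)$. Along those on which $b\to\infty$, it diverges in probability. The power bound follows. The case $\kappa<0$ is symmetric.

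\medskip\noindent\textbf{Proposition~\ref{prop:ml}(c).} Since $|S^+h_j|\le\sqrt K$, the Gaussian maximal inequality gives $K\gamma\le R\sqrt{2K\log(2p)}$. Under the condition on the dictionary, each vector $R\sqrt K\,Se_k$ lies in the unit ball, where $e_k$ is the $k$th coordinate vector. Hence
\[
\sup_{\|w\|\le1}|\Theta w|\ge R\sqrt K\max_k|\Theta Se_k|\ge R\tr(\Theta S)/\sqrt K ,
\]
which gives $\mul\le\sqrt K/R$. \qed

\end{document}
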